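# Optimal Nonlinear Output Embeddings in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output Embedding Learning replaces a kernel embedding of the outputs by a $p$-dimensional code, regresses the code on the input, and decodes the result. The framework allows nonlinear encoders and decoders, but its theory covers only linear projections. We ask what the best code is when it must be chosen from the distribution of the outputs alone. We determine its error, up to logarithmic factors, for every output kernel and every distribution on a finite output set. Let $T_p(k)$ be the smallest error in describing one output by $p$ linear coordinates and $k$ bits. The optimal error is then $\max_{k\le p}\sqrt{k/p}\,T_p(k)$, whereas kernel PCA achieves $T_p(1)$. The same formula gives the optimal structured excess risk over input-dependent candidate sets. For stable decoders, it also bounds supervised embeddings on the hardest task. The spectrum does not determine the answer: with eigenvalues of order $j^{-r}$, the optimal squared error can decay with any exponent between $r-1$ and $r$.

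## 1 INTRODUCTION

Output kernel regression predicts a structured object $Y$ by estimating the conditional mean of a Hilbert-valued embedding $\psi(Y)$ and then searching for the nearest candidate (Brouard et al., 2016; Ciliberto et al., 2016). Brogat-Motte et al. (2020) proposed Output Embedding Learning (OEL), which regresses a code $g(Y)\in\mathbb R^p$ instead and maps the prediction back with a decoder $\tilde g$. Since outputs without inputs are often plentiful, they train the pair $(g,\tilde g)$ partly, or entirely, as an autoencoder of the outputs.

They state the framework for general $g$ and $\tilde g$, and solve it for linear projections. The nonlinear case differs in kind. On a finite output set, a nonlinear autoencoder is already exact with $p=1$. However, the decoder is never applied to a code $g(y)$ at test time. It receives an *average* of codes, $\mathbb E[g(Y)\mid X]$, with weights that the unlabeled outputs do not reveal. This raises the question studied here:

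> Given only the distribution of the outputs, what is the best $p$-dimensional autoencoder whose codes are going to be averaged? When is it kernel PCA?

Later kernel methods, based on reduced rank (Brogat-Motte et al., 2022) or sketching (El Ahmad et al., 2024), also decode linearly. On the hardest task they therefore cannot improve on the PCA error. Nonlinear recovery from averaged codes is known to help in particular models, such as sparse labels (Hsu et al., 2009) and compressive learning (Gribonval et al., 2021). Approximate low-dimensional surrogates have also been built for specific losses (Zhang, 2026).

The closest mathematical work concerns Gelfand numbers of convex hulls, which correspond to our problem when the output distribution is ignored. These numbers are bounded above through the entropy of the generating set (Carl and Pajor, 1988; Carl et al., 1999; Carl et al., 2014). They share the decay rate of the hull's entropy numbers in regular regimes (Carl, 1981; Steinwart, 2017). At a single index, the general comparison loses a factor of order $p$ (see Ullrich, 2026). Cohen et al. (2022) match entropy numbers with stable encoders, but those are nonlinear functions of the mean and cannot be fitted by least squares. We know of no earlier two-sided description that holds at each $p$, or for a given output distribution.

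Our contributions are the following.

- We characterize the optimal error by a formula involving only projection and quantization of a single output. It holds at every $p$, without any decay or regularity assumption.
- We attain it with a 2-Lipschitz decoder, and keep the cost of scoring a candidate linear in the code length.
- We show that the formula also governs the structured excess risk, and that supervision does not improve it on the hardest task.
- We exhibit output distributions with identical spectra whose optimal rates fill the whole possible range.

## 2 NONLINEAR OUTPUT EMBEDDINGS

**Notations.** The set $\mathcal Y$ is finite, and $\psi:\mathcal Y\to\mathcal H$ is a Hilbert-valued embedding with $\|\psi(y)\|\le1$. The output distribution $\mu$ has full support, and $\mathcal P$ is the set of probability vectors on $\mathcal Y$. For $\xi\in\mathbb R^{\mathcal Y}$ we write $\xi f=\sum_y\xi(y)f(y)$, and $|\xi|$ for the entrywise absolute value. We fix $s\in\{1,2\}$ and set $\|U\|_s=(\mathbb E\|U\|^s)^{1/s}$. The letters $C,c$ denote absolute positive constants that may change between occurrences. In particular, they do not depend on $|\mathcal Y|$.

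### 2.1 The best embedding for an output distribution

A *task* is a joint law of $(X,Y)$ with $Y\sim\mu$. Let $\nu_X$ be the law of $Y$ given $X$. The regression targets are $h^*_\psi(X)=\nu_X\psi$ and $h_g^*(X)=\nu_Xg$. Suprema below run over tasks with finitely many inputs. Our upper bounds hold for each conditional law separately, so they apply to any input space.

The optimal reconstruction error in dimension $p$ is

$$
W_p=\inf_{g:\mathcal Y\to\mathbb R^p,\ \tilde g:\mathbb R^p\to\mathcal H}\ \ \sup_{\text{tasks}}\ \big\|\tilde g(h_g^*(X))-h^*_\psi(X)\big\|_s .
$$

For $s=2$, the squared norm is the reconstruction term in the risk decomposition of Brogat-Motte et al. (2020). No regularity is required of $g$ or $\tilde g$.

We compare $W_p$ with quantities that involve no task. Define

$$
T_p(k)=\min_{\dim F\le p,\ |\Lambda|<2^k}\big\|\operatorname{dist}(\psi(Y),\Lambda+F)\big\|_s,
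\qquad
\Phi_p=\max_{1\le k\le p}\sqrt{\frac kp}\;T_p(k),
$$

where $F\subset\mathcal H$ is a subspace and $\Lambda\subset\mathcal H$ is a codebook. Thus $T_p(k)$ is the error of the best projection combined with a $k$-bit quantizer of the residual.

The best error with an affine decoder is exactly $T_p(1)$. The task $X=Y$ gives the lower bound, and Jensen's inequality gives the upper bound. For $s=2$ this is the kernel PCA error $(\sum_{j>p}\sigma_j)^{1/2}$, where the $\sigma_j$ are the covariance eigenvalues of $\psi(Y)$.

We also use the error of describing the regression function by $p$ bits, with a codebook adapted to the task:

$$
D_p=\sup_{\text{tasks}}\ \inf_{|\Lambda|\le2^p}\big\|\operatorname{dist}(h^*_\psi(X),\Lambda)\big\|_s .
$$

The sequences $W_p$, $\Phi_p$ and $D_p$ are all nonincreasing.

### 2.2 Embedding by projection, quantization and sketching

> **Algorithm 1.**
>
> **Input:** a subspace $F$, with orthogonal projectors $P_F$ and $\Pi=I-P_F$; quantizers $q_0=0,q_1,\dots,q_J:\mathcal Y\to F^\perp$, where $q_j$ takes at most $2^{2^j}$ values; a sketch size $p$.
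>
> 1. Draw a matrix $\Theta$ with $p$ rows and independent $\mathcal N(0,1/p)$ entries.
> 2. Return $g(y)=\big(P_F\psi(y),\ \Theta q_J(y)\big)\in\mathbb R^{\dim F+p}$.

The intermediate quantizers serve only to certify the error. With $e_j(y)=\|\Pi\psi(y)-q_j(y)\|$ and a sufficiently large absolute constant $C$, the certificate is the weight

$$
\omega(y)=e_J(y)+C\sum_{j=0}^J\sqrt{2^j/p}\;e_j(y).
$$

**Decoding complexity.** Each candidate $a\in\mathcal H$ receives a vector $v(a)$, computed once from the convex constraints in Proposition 3.2(iii). Given a predicted code $z$, we return the candidate minimizing $\|a\|^2-2\langle v(a),z\rangle$. As in linear OEL, this costs one inner product per candidate.

## 3 THEORETICAL ANALYSIS

We first relate $W_p$ to the structured loss $\|a-\psi(y)\|^2$. In applications such as metabolite identification, the candidate set depends on the input. We therefore allow any finite nonempty sets $\mathcal C(x)$ in the ball of radius 2 of $\mathcal H$. A decision rule $d$ selects $d(z,\mathcal C)\in\mathcal C$. Let

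$$
S_p=\inf_{g,d}\ \sup_{\text{tasks},\,\mathcal C(\cdot)}\ \mathbb E\Big[\|d(h_g^*(X),\mathcal C(X))-h^*_\psi(X)\|^2-\min_{a\in\mathcal C(X)}\|a-h^*_\psi(X)\|^2\Big].
$$

This is the smallest structured excess risk that a $p$-dimensional code can guarantee.

**Lemma 3.1 (Two-sided comparison).** *For $s=1$, we have $2W_p\le S_p\le8W_p$.*

The guarantee for Algorithm 1 is as follows.

**Proposition 3.2.** *With probability at least $0.9$ over $\Theta$, the following statements hold.*

*(i) For all $\xi\in\mathbb R^{\mathcal Y}$, $\ \big|\,\|\xi g\|-\|\xi\psi\|\,\big|\le|\xi|\omega$.*

*(ii) There is a 2-Lipschitz decoder with $\|\tilde g(z)-\nu\psi\|\le2\|z-\nu g\|+8\,\nu\omega$ for all $z$ and all $\nu\in\mathcal P$.*

*(iii) For each $a\in\mathcal H$ there is $v(a)$ with $\|v(a)\|\le\|a\|$ and*
$$|\langle a,\psi(y)\rangle-\langle v(a),g(y)\rangle|\le\|a\|\,\omega(y)\quad\text{for all }y.$$
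*The rule of Section 2.2 then has conditional excess risk at most $8(\|z-\nu g\|+\nu\omega)$ under the conditional law $\nu$.*

Our main result says that no other construction does substantially better.

**Theorem 3.3 (Optimal output embeddings).** *There is an absolute integer constant $C$ such that, for every $(\mathcal Y,\psi,\mu)$, both values of $s$, and all integers $p,L\ge1$, with $\ell=1+\lfloor\log_2p\rfloor$,*

$$
\begin{aligned}
\text{(a)}\quad & W_{3p\ell}\le C\ell\,\Phi_p,\\
\text{(b)}\quad & \Phi_{CpL}\le CL^2\,(D_p+2^{-L}),\\
\text{(c)}\quad & D_{p(L+3)}\le12\,W_p+6\cdot2^{-L}.
\end{aligned}
$$

*Algorithm 1 attains (a) with $\|g(y)\|\le C$ and a 2-Lipschitz decoder.*

Combining the three inequalities and enlarging $C$ gives

$$
\frac{W_{3p\ell}}{C\ell}\le\Phi_p,
\qquad\qquad
\Phi_{CpL^2}\le CL^2\,(W_p+2^{-L}).
$$

With $L$ of order $\log(1/\text{error})$, the quantities $W_p$, $\Phi_p$ and $D_p$ agree up to logarithmic factors in the dimension and in the error. By Lemma 3.1, so does $S_p$ when $s=1$. In this sense, one coordinate of an output embedding is worth one bit of information about the conditional mean.

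The main step is (b). It shows that a convex hull of small entropy must come from outputs that are easy to quantize, at every bit budget, once a single low-dimensional subspace is removed.

**Remark 3.1 (When kernel PCA is optimal).** We always have $T_p(1)/\sqrt p\le\Phi_p\le T_p(1)$. Hence nonlinearity gains at most a factor $\sqrt p$, up to logarithms. Moreover, $\Phi_p$ is comparable to $T_p(1)$ exactly when some budget of order $p$ bits fails to reduce that error by more than a constant factor. Kernel PCA is thus nearly optimal precisely when its error cannot be quantized away.

Since $D_p$ lets the codebook depend on the task, the lower bound extends beyond unsupervised embeddings.

**Corollary 3.4 (Supervised embeddings).** *Let $\kappa\ge1$ and $p'=p\lceil L+\log_2(3\kappa)\rceil$. There is a task with output distribution $\mu$ on which every map $h$ into the unit ball of $\mathbb R^p$ and every $\kappa$-Lipschitz decoder satisfy*

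$$
\|\tilde g(h(X))-h^*_\psi(X)\|_s\ \ge\ cL^{-2}\,\Phi_{Cp'L}-2^{1-L}.
$$

Here $h$ and $\tilde g$ may be chosen with full knowledge of the task and trained with any loss.

The general construction uses $\mu$ and possibly large codebooks. When $\log|\mathcal Y|$ is small, one can skip quantization and take for $F$ the subspace learned by linear OEL. The resulting sketch bound is of the classical type of Carl and Pajor (1988). We record its statistical consequence.

**Corollary 3.5 (Kernel ridge regression).** *Let $|\mathcal Y|\ge3$, let $F$ be any subspace, and let $g=(P_F\psi,\Theta\Pi\psi)$. Let $\hat h_g$ and $\hat h_\psi$ be the kernel ridge estimators for the two embeddings, with the same data, scalar input kernel and regularization. With probability at least $0.8$ over $\Theta$,*

$$
\|\tilde g(\hat h_g(X))-h^*_\psi(X)\|_2\le7\,\|\hat h_\psi(X)-h^*_\psi(X)\|_2+C\sqrt{\frac{\log|\mathcal Y|}{p}}\;\|\Pi\psi(Y)\|_2 .
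$$

A linear decoder incurs the last term without the factor $\sqrt{\log|\mathcal Y|/p}$.

## 4 EXAMPLES

The analysis of linear OEL assumes eigenvalues of order $j^{-r}$ with $r>1$. We show that this assumption leaves the optimal rate undetermined.

Fix $\theta\in[0,1]$. The output is a signed multi-label vector made of independent blocks $b=1,\dots,b_{\max}$. Block $b$ has $2^b$ coordinates, divided into $n_b=2^{\lfloor\theta b\rfloor}$ equal groups. Independently in each group, one uniformly chosen coordinate equals $\pm\sqrt{\beta_b/n_b}$ with a uniform sign, and the others vanish. We set $\beta_b=(2^{r-1}-1)2^{-(r-1)b}$ and let $\psi$ be the identity.

Block $b$ has covariance $\beta_b2^{-b}I$. Hence $\sigma_j\asymp j^{-r}$, and the covariance does not depend on $\theta$.

**Proposition 4.1.** *Fix $r$ and $\theta$. For large $p$, any $b_{\max}\ge p$ and both values of $s$, we have $T_p(1)^2\asymp p^{-(r-1)}$. Up to powers of $\log p$,*

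$$
W_p^2\asymp p^{-\alpha},\qquad \alpha=\min\Big\{r-\theta,\ \frac{r-1}{\theta}\Big\},
$$

*where $\alpha=r$ if $\theta=0$.*

| Outputs | Best affine decoder, squared error | Best decoder, squared error |
|---|---|---|
| All labels active ($\theta=1$) | $p^{-(r-1)}$ | $p^{-(r-1)}$ |
| Intermediate sparsity | $p^{-(r-1)}$ | $p^{-\alpha}$ |
| One label per block ($\theta=0$) | $p^{-(r-1)}$ | $p^{-r}$ |

Every exponent in $[r-1,r]$ occurs. When $r-\theta<(r-1)/\theta$ and $0<\theta<1$, the maximum in $\Phi_p$ is reached, up to logarithms, at the intermediate budget $k=p^\theta$. The intermediate terms of the formula are therefore needed.

## 5 CONCLUSION

The best output embedding for a given distribution is determined, up to logarithms, by how well single outputs can be projected and quantized. Kernel PCA is nearly optimal when its residual is incompressible, and it can lose a factor $\sqrt p$ otherwise.

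Three limitations remain. We have not optimized the logarithmic factors. We do not give an efficient procedure for learning the general quantizers from samples. The lower bound on the structured risk concerns the worst candidate sets, and a particular fixed set can be easier.

## 6 Supplementary Materials

Section 6.1 lists the classical results we use, and Section 6.2 proves the lemmas. Section 6.3 proves the results of Section 3. Section 6.4 treats the example.

### 6.1 Notations and classical results

Projecting decoders, subspaces and codebooks onto the span of $\psi(\mathcal Y)$ increases no error. We therefore work in that finite-dimensional space, where $Z$ denotes a standard Gaussian vector.

- **(F1) Maximal inequality.** Suppose $\mathbb Ee^{\langle G,a\rangle}\le e^{\|a\|^2/2}$ for all $a$, and $U$ takes at most $N$ values. Then $\mathbb E\langle G,U\rangle\le C\sqrt{\log(2N)}\,\|U\|_2$, whatever the dependence between $G$ and $U$. This follows from Cauchy–Schwarz and the bound $\mathbb E\max_i\langle G,u_i\rangle^2\le C\log(2N)$ for $N$ unit vectors.
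- **(F2) Sudakov minoration.** If $N$ points $a_i$ have pairwise distances at least $\rho$, then $\mathbb E\max_i\langle Z,a_i\rangle\ge c\rho\sqrt{\log N}$.
- **(F3) Matrix deviation** (Vershynin, 2018, Theorem 9.1.1). For a bounded symmetric set $K$,
$$\mathbb E\sup_{x\in K}\big|\|\Theta x\|-\|x\|\big|\le Cp^{-1/2}\,\mathbb E\sup_{x\in K}\langle Z,x\rangle.$$
- **(F4) Kirszbraun's theorem.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- **(F5) Minimax theorem** (Fan, 1953). If $f(u,v)$ is convex and lower semicontinuous in $u$ on a compact convex set, and affine in $v$ on a convex set, then $\min_u\sup_vf=\sup_v\min_uf$.
- **(F6) Hermite expansion.** A vector-valued map $x$ with $\|x(Z)\|_2<\infty$ has an orthogonal expansion $x=\sum_{d\ge0}x_d$, where $x_1(z)=Mz$ and $M=\mathbb E[x(Z)Z^\top]$. For $|t|\le1$, the average $P_tx(z)=\mathbb E\,x(tz+\sqrt{1-t^2}Z)$ equals $\sum_dt^dx_d(z)$.
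- **(F7) Bernstein's inequality.** A real polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le2L\max_{|t|\le1/2}|P(t)|$.

### 6.2 Lemmas

The first lemma converts a bound over all tasks into a bound for each conditional law. It is the concavification argument familiar from Bayesian persuasion (Kamenica and Gentzkow, 2011).

**Lemma 6.1 (Weights).** *Let $f:\mathcal P\to[0,\infty)$ satisfy $\mathbb Ef(\nu_X)\le E<\infty$ for every task. Then there is $\phi:\mathcal Y\to[0,\infty)$ with $\mu\phi\le E$ and $f(\nu)\le\nu\phi$ for all $\nu\in\mathcal P$.*

*Proof.* Let $\bar f(\nu)$ be the supremum of $\sum_i\lambda_if(\nu_i)$ over finite convex decompositions $\nu=\sum_i\lambda_i\nu_i$. This function is concave and dominates $f$. Every decomposition of $\mu$ defines a task, so $\bar f(\mu)\le E$.

Since $\mu$ has full support, every $\nu$ appears with positive weight in some decomposition of $\mu$. Hence $\bar f$ is finite, and it has a supporting affine function at the relative interior point $\mu$. On $\mathcal P$ this function has the form $\nu\mapsto\nu\phi$. Evaluating at point masses gives $\phi\ge0$. ∎

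The next selection rule is the filtering step of Lin and Vitter (1992).

**Lemma 6.2 (Greedy selection).** *Let $\gamma$ map $\mathcal Y$ into a Euclidean space, and let $\rho:\mathcal P\to(0,\infty)$ be continuous. There are finitely many $\nu_i\in\mathcal P$ such that:*

1. *$\|\nu_i\gamma-\nu_j\gamma\|\ge\rho(\nu_i)+\rho(\nu_j)$ for $i\ne j$;*
2. *every $\nu\in\mathcal P$ has an index $i$ with $\rho(\nu_i)\le\rho(\nu)$ and $\|\nu\gamma-\nu_i\gamma\|\le2\rho(\nu)$.*

*Proof.* Start with $\mathcal P$. At each step, choose $\nu_i$ minimizing $\rho$ on the remaining compact set. Then delete all $\nu$ with $\|\nu\gamma-\nu_i\gamma\|<\rho(\nu)+\rho(\nu_i)$. This gives the first property. The process stops because $\min\rho>0$ and the image of $\mathcal P$ is bounded. The second property holds for the step at which $\nu$ is deleted. ∎

The following two lemmas are the core of the lower bound. The first bounds a localized Gaussian width using a covering at only one scale. Its proof combines Maurey's sampling with the dyadic averaging used for approximately convex maps (Hyers and Ulam, 1952).

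**Lemma 6.3 (Local width).** *Let $R,L\ge1$ be integers and $2^{-L}\le\varepsilon\le1$. Let $V$ be a subset of the unit ball with $|V|\le4^R$. Suppose that $K=\operatorname{conv}V$ is covered by $4^R$ balls of radius $\varepsilon$. Then every measurable $x:\mathcal H\to K$ satisfies*

$$
\mathbb E\langle Z,x(Z)\rangle\le C\sqrt R\,\big(\|x(Z)\|_2+L\varepsilon\big).
$$

*Proof.* Let $\pi$ map each point of $K$ to a nearest center. Given $Z$, draw independent and identically distributed $v_1,\dots,v_{4^L}\in V$ with mean $x(Z)$. Let $\bar v_j$ be the average of the first $2^j$ draws, and $\bar v_j'$ the average of the next $2^j$. Set

$$
U_0=v_1-\pi(v_1),\qquad U_j=\tfrac12\big(\pi(\bar v_{j-1})+\pi(\bar v_{j-1}')\big)-\pi(\bar v_j)\quad(1\le j\le2L).
$$

Since $\bar v_j=\frac12(\bar v_{j-1}+\bar v'_{j-1})$, each $U_j$ has norm at most $2\varepsilon$. Each also takes at most $4^{3R}$ values.

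The pairs $(Z,\bar v_{j-1})$ and $(Z,\bar v'_{j-1})$ have the same law. Expectations therefore telescope:

$$
\mathbb E\langle Z,x(Z)\rangle=\mathbb E\langle Z,v_1\rangle=\sum_{j=0}^{2L}\mathbb E\langle Z,U_j\rangle+\mathbb E\langle Z,\pi(\bar v_{2L})\rangle .
$$

By conditional independence, $\|\bar v_{2L}-x(Z)\|_2\le2^{-L}\le\varepsilon$. Thus $\|\pi(\bar v_{2L})\|_2\le\|x(Z)\|_2+2\varepsilon$. Apply (F1) to each term. ∎

The second lemma extracts a subspace from this local bound. Its first step adapts Pisier's argument for the $K$-convexity constant (see Pisier, 1989).

**Lemma 6.4 (Linearization).** *Let $R,L,\varepsilon$ be as above. Let $A$ be a finite nonempty subset of the unit ball whose convex hull is covered by $2^R$ balls of radius $\varepsilon$. There are a subspace $F$ with $\dim F\le CR$, and codebooks $\Lambda_k$ with $|\Lambda_k|<2^k$ and $\Lambda_1=\{0\}$, such that*

$$
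\operatorname{dist}(a,\Lambda_k+F)\le C\varepsilon\big(1+L^2\sqrt{R/k}\big)\qquad\text{for all }a\in A,\ k\ge1 .
$$

*Proof.* Choose one point of $A$ in each covering ball that meets $A$. This gives a $2\varepsilon$-net $A'\subset A$ with $|A'|\le2^R$. The symmetric set $V=\frac12(A'-A')$ satisfies the assumptions of Lemma 6.3. Write $K=\operatorname{conv}V$.

**[Isolating the linear part]** By (F7) and the Hahn–Banach theorem, there is a signed measure $\tau$ on $[-\frac12,\frac12]$, of total variation at most $2L$, with

$$\int t^d\,d\tau=\mathbf 1_{d=1}\qquad(0\le d\le L).$$

Take any measurable $x:\mathcal H\to K$. Put $M=\mathbb E[x(Z)Z^\top]$ and $\bar x=\frac1{2L}\int P_tx\,d\tau(t)$. Because $K$ is symmetric and convex, $\bar x$ takes values in $K$. By (F6),

$$
\bar x(Z)=\frac{MZ}{2L}+\sum_{d>L}c_d\,x_d(Z),\qquad|c_d|\le2^{-d}.
$$

Orthogonality and $\|x(Z)\|_2\le1$ give

$$\mathbb E\langle Z,\bar x(Z)\rangle=\frac{\operatorname{tr}M}{2L},\qquad\|\bar x(Z)\|_2\le\frac{\|M\|_{\rm HS}}{2L}+\varepsilon.$$

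Lemma 6.3, applied to $\bar x$, yields an absolute constant $C_0$ such that

$$
\operatorname{tr}M\le C_0\sqrt R\,\big(\|M\|_{\rm HS}+L^2\varepsilon\big).\tag{1}
$$

**[Duality]** The matrices $M$ obtained in this way form a convex set $\mathcal M$. For every matrix $B$, the symmetry of $Z$ gives

$$
\mathbb E\max_{a\in A'}\langle Z,(I-B)a\rangle=\mathbb E\max_{v\in V}\langle Z,(I-B)v\rangle=\sup_{M\in\mathcal M}\operatorname{tr}\big((I-B)M\big).
$$

Minimize over $\|B\|_{\rm HS}\le C_0\sqrt R$. By (F5), the minimum equals

$$\sup_{M\in\mathcal M}\big(\operatorname{tr}M-C_0\sqrt R\,\|M\|_{\rm HS}\big),$$

which is at most $C_0\sqrt RL^2\varepsilon$ by (1). Fix a minimizer $B$.

Let $\rho_k=CL^2\varepsilon\sqrt{R/k}$ with $C$ large. By (F2), a maximal $\rho_k$-separated subset of $(I-B)A'$ has fewer than $2^k$ points. It is a $\rho_k$-net, and we write it as $(I-B)\Lambda_k$ with $\Lambda_k\subset A'$ and $|\Lambda_k|<2^k$.

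**[The subspace]** Split the singular value decomposition of $B$ at $1/2$. This gives $B=B_1+B_2$ with $\operatorname{rank}B_1\le4C_0^2R$ and $\|B_2\|_{\rm op}\le\frac12$. Let $F_0$ be the range of $(I-B_2)^{-1}B_1$. For every $u$,

$$
u=(I-B_2)^{-1}(I-B)u+(I-B_2)^{-1}B_1u,
$$

so $\operatorname{dist}(u,F_0)\le2\|(I-B)u\|$. Consequently $\operatorname{dist}(a,\Lambda_k+F_0)\le2\rho_k+2\varepsilon$ for all $a\in A$. Finally, add the single point of $\Lambda_1$ to $F_0$, and replace $\Lambda_1$ by $\{0\}$. ∎

### 6.3 Theorem and corollaries

**Proof of Lemma 3.1.**

**[Upper bound]** Let $\hat a$ and $a^*$ be candidates nearest to $\tilde x=\tilde g(\nu g)$ and to $x=\nu\psi$, respectively. Then

$$
\|\hat a-x\|^2-\|a^*-x\|^2\le2\langle a^*-\hat a,\,x-\tilde x\rangle\le8\|x-\tilde x\|.
$$

Taking expectations gives $S_p\le8W_p$.

**[Lower bound]** Suppose $(g,d)$ guarantees excess risk $E$. Let $f(\nu)$ be its largest conditional excess risk under $\nu$, over all candidate sets. Candidate sets can be chosen separately for each input, so Lemma 6.1 applies and gives $\phi$ with $\mu\phi\le E$.

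Suppose $\nu g=\nu'g$, while $x=\nu\psi$ and $x'=\nu'\psi$ differ. Consider the two candidates

$$\frac{x+x'}2\pm\frac{x-x'}{\|x-x'\|}.$$

The rule makes the same choice under both laws. Under one of them, its excess risk is $2\|x-x'\|$. Hence $2\|x-x'\|\le\max(\nu\phi,\nu'\phi)$.

For each attainable code $z$, let $\nu_z$ minimize $\nu\phi$ subject to $\nu g=z$, and set $\tilde g(z)=\nu_z\psi$. Then $\|\tilde g(\nu g)-\nu\psi\|\le\nu\phi/2$ for every $\nu$. Thus $W_p\le E/2$. ∎

**Proof of Proposition 3.2.**

**[Part (i)]** For $1\le j\le J$, the increment $u_j=q_j-q_{j-1}$ takes at most $2^{2^{j+1}}$ values. Let $K$ be the convex hull of $0$ and the vectors $\pm2^{-j/2}u_j(y)/\|u_j(y)\|$ with $u_j(y)\neq0$. For $t>0$, a union bound gives

$$
\mathbb P\Big(\sup_{x\in K}\langle Z,x\rangle>t\Big)\le\sum_{j\ge1}2\cdot2^{2^{j+1}}e^{-2^jt^2/2}.
$$

The expectation of the supremum is therefore at most $C$. By (F3) and Markov's inequality, with probability at least $0.9$ we have $\big|\|\Theta x\|-\|x\|\big|\le C/\sqrt p$ on all of $K$.

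Since $\|u_j\|\le e_j+e_{j-1}$, the vector $\xi q_J=\sum_j\xi u_j$ belongs to $mK$, where

$$m=\sum_{j=1}^J2^{j/2}\,|\xi|(e_j+e_{j-1}).$$

Also $\|\xi q_J-\Pi\xi\psi\|\le|\xi|e_J$. By homogeneity,

$$\big|\|\Theta\xi q_J\|-\|\Pi\xi\psi\|\big|\le|\xi|\omega.$$

Adding the common orthogonal component $P_F\xi\psi$ cannot increase this difference.

**[Part (ii)]** We use Kirszbraun's theorem, as in Cohen et al. (2022). Apply Lemma 6.2 with $\gamma=g$ and $\rho(\nu)=\nu\omega+\eta$, where $\eta>0$. By (i), distinct selected laws satisfy

$$
\|\nu_i\psi-\nu_j\psi\|\le\|\nu_ig-\nu_jg\|+\rho(\nu_i)+\rho(\nu_j)\le2\|\nu_ig-\nu_jg\|.
$$

By (F4), the map $\nu_ig\mapsto\nu_i\psi$ extends to a 2-Lipschitz map $\tilde g$.

For any $\nu$, take the index $i$ given by Lemma 6.2. Lipschitz continuity gives $\|\tilde g(\nu g)-\nu_i\psi\|\le4\rho(\nu)$, and (i) gives $\|\nu_i\psi-\nu\psi\|\le4\rho(\nu)$. Therefore

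$$\|\tilde g(z)-\nu\psi\|\le2\|z-\nu g\|+8\rho(\nu).$$

Let $\eta\to0$ along a subsequence, using the Arzelà–Ascoli theorem.

**[Part (iii)]** By (i), the linear form $\xi\mapsto\langle a,\xi\psi\rangle$ is dominated by the sum of the seminorms $\|a\|\|\xi g\|$ and $\|a\|\,|\xi|\omega$. By Hahn–Banach, it is the sum of two linear forms, each dominated by one of these seminorms. The first has the form $\langle v(a),\xi g\rangle$ with $\|v(a)\|\le\|a\|$. Evaluating the second at point masses gives the stated inequality.

For $\|a\|\le2$, the score of $a$ therefore differs from $\|a\|^2-2\langle a,\nu\psi\rangle$ by at most $4(\|z-\nu g\|+\nu\omega)$. Minimizing the score loses at most twice this amount. ∎

**Proof of Theorem 3.3.**

**[Bound (a)]** Let $J=\ell-1$. For $0\le j\le J$, choose $(F_j,\Lambda_j)$ attaining $T_p(2^j)$. The centers may be taken in $\operatorname{conv}\psi(\mathcal Y)$, by projecting them onto this set modulo $F_j$.

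Let $F$ be spanned by all the $F_j$ and by the single point of $\Lambda_0$. Let $q_j(y)$ be a point of $\Pi\Lambda_j$ nearest to $\Pi\psi(y)$. Then $q_0=0$, $e_j\le2$ and $\|e_j(Y)\|_s\le T_p(2^j)$. Since $2^J>p/2$,

$$
\|\omega(Y)\|_s\le T_p(2^J)+C\sum_{j=0}^J\sqrt{2^j/p}\;T_p(2^j)\le C\ell\,\Phi_p .
$$

The code has dimension at most $p\ell+1+p\le3p\ell$. By Proposition 3.2(ii) and Jensen's inequality, its error on any task is at most $8\|\nu_X\omega\|_s\le8\|\omega(Y)\|_s$. Finally $\omega\le C$, so $\|g(y)\|\le1+\omega(y)\le C$.

**[Bound (b), one codebook for all tasks]** Let $N=2^p$ and $K=\operatorname{conv}\psi(\mathcal Y)$. For $x\in K$ and a probability measure $Q$ on $K$, define

$$
f(x,Q)=\sup_{t\ge0}\Big\{t-N\int\big(t-\|x-a\|^s\big)_+\,dQ(a)\Big\}\in[0,4].
$$

This function is convex and weakly lower semicontinuous in $Q$. If $Q$ is uniform on a list $\Lambda$ of $N$ points, repetitions allowed, then $f(x,Q)\le\operatorname{dist}(x,\Lambda)^s$. Codebooks can be projected onto $K$, so every task satisfies

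$$\inf_Q\mathbb Ef(\nu_X\psi,Q)\le D_p^s.$$

The possible laws of $\nu_X$ form a convex set. By (F5), a single $Q$ satisfies this bound for all tasks. Lemma 6.1 then gives $\phi_0\ge0$ with $f(\nu\psi,Q)\le\nu\phi_0$ and $\mu\phi_0\le D_p^s$.

Set $\rho(\nu)=(2\nu\phi_0+2^{-Ls})^{1/s}$, and let $O_\nu$ be the open ball of radius $\rho(\nu)$ around $\nu\psi$. Choosing $t=\rho(\nu)^s$ in the definition of $f$ gives

$$t/2\ge t-Nt\,Q(O_\nu),$$

so $Q(O_\nu)\ge1/(2N)$.

Apply Lemma 6.2 with $\gamma=\psi$. The selected balls are disjoint, so there are at most $2N$ of them. Their centers form a codebook $\Lambda$ with $\operatorname{dist}(\nu\psi,\Lambda)\le2\rho(\nu)$. With $w=2(2\phi_0+2^{-Ls})^{1/s}$, we obtain

$$
\operatorname{dist}(\nu\psi,\Lambda)^s\le\nu(w^s),\qquad w\ge2^{1-L},\qquad\|w(Y)\|_s\le4(D_p+2^{-L}).\tag{2}
$$

**[Bound (b), stratification]** Let $i(y)$ be the largest integer $i\ge0$ with $w(y)\le2^{-i}$, or $0$ if there is none. Then $0\le i(y)<L$ and $2^{-i(y)}\le2w(y)$.

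Put $A_i=\{\psi(y):i(y)=i\}$. The hull of $A_i$ is covered by $2^{p+1}$ balls of radius $2^{-i}$. This follows from (2) when $i\ge1$, and from $\|\psi\|\le1$ when $i=0$.

Apply Lemma 6.4 to each nonempty $A_i$, with $R=p+1$ and $\varepsilon=2^{-i}$. Let $F$ be the sum of the resulting subspaces. Then $\dim F\le p'=C_1pL$ for an absolute integer $C_1$.

Given $k\le p'$, let $k'=\max(1,k-\lceil\log_2L\rceil)$, so that $k/k'\le L$. Take the union of the codebooks $\Lambda_{k'}$ over the strata. It has fewer than $2^k$ points: it equals $\{0\}$ if $k'=1$, and otherwise has fewer than $L2^{k'}\le2^k$ points. Hence

$$
\sqrt{\frac k{p'}}\,T_{p'}(k)\le C\,\|w(Y)\|_s\left(\sqrt{\frac k{p'}}+L^2\sqrt{\frac{(p+1)k}{p'k'}}\right)\le CL^2\|w(Y)\|_s .
$$

Together with (2), this proves (b).

**[Bound (c)]** Let $(g,\tilde g)$ have dimension $p$ and error at most $E$ on all tasks. Lemma 6.1 gives $\phi$ with $\mu\phi\le E^s$ and $\|\tilde g(\nu g)-\nu\psi\|^s\le\nu\phi$.

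For $0<t\le1$, consider the convex set $\mathcal P_t=\{\nu:\nu\phi\le t^s\}$, when it is nonempty. Its image $G=\{\nu g:\nu\in\mathcal P_t\}$ is compact and convex. The set $G-G$ is the unit ball of a norm on a space of dimension at most $p$. By the volume argument, $G$ has a $t$-net in this norm consisting of at most $(3/t)^p$ of its points.

Thus each $\nu\in\mathcal P_t$ has a net representative $\nu'\in\mathcal P_t$ such that $\nu g-\nu'g=t(\nu_1g-\nu_2g)$ for some $\nu_1,\nu_2\in\mathcal P_t$. The two laws

$$\frac{\nu+t\nu_2}{1+t}\quad\text{and}\quad\frac{\nu'+t\nu_1}{1+t}$$

lie in $\mathcal P_t$ and have the same code. Their $\psi$-means are therefore within $2t$ of each other. It follows that

$$
\|\nu\psi-\nu'\psi\|\le2t(1+t)+2t\le6t .
$$

Let $\Lambda$ consist of $0$ and the $\psi$-means of all the representatives for $t=2^{-1},\dots,2^{-L}$. Then

$$|\Lambda|\le2(3\cdot2^L)^p\le2^{p(L+3)}.$$

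For any $\nu$, put $u=(\nu\phi)^{1/s}$. If $u\le\frac12$, use the smallest available $t\ge u$, and otherwise use the center $0$. In both cases,

$$\operatorname{dist}(\nu\psi,\Lambda)\le12u+6\cdot2^{-L}.$$

Taking the $L^s$ norm under any task, and then the infimum over $E$, proves (c). ∎

**Proof of Corollary 3.4.** Choose a task whose optimal $p'$-bit error is at least $D_{p'}/2$. The unit ball of $\mathbb R^p$ has a $2^{-L}/\kappa$-net with at most $(3\kappa2^L)^p\le2^{p'}$ points. Its image under $\tilde g$ is a codebook that approximates $\tilde g(h(X))$ within $2^{-L}$. The error of $(h,\tilde g)$ is therefore at least $D_{p'}/2-2^{-L}$. Apply Theorem 3.3(b). ∎

**Proof of Corollary 3.5.** In Algorithm 1, take $J=\lceil\log_2\log_2|\mathcal Y|\rceil$, $q_J=\Pi\psi$, and $q_j=0$ for $j<J$. Then

$$\omega\le C\sqrt{\log|\mathcal Y|/p}\;\|\Pi\psi\|.$$

Ridge regression is linear in the outputs, so $\hat h_g-h^*_g=(P_F,\Theta\Pi)(\hat h_\psi-h^*_\psi)$. This random linear map preserves squared norms in expectation. By Markov's inequality, it increases the $L^2$ error by at most a factor $\sqrt{10}$, with probability at least $0.9$. Conclude with Proposition 3.2(ii) and a union bound. ∎

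### 6.4 Proof of Proposition 4.1

Constants in this section may depend on $r$ and $\theta$. We first estimate $\Phi_p$, assuming only that $b_{\max}$ exceeds a sufficiently large multiple of $\log p$.

**[Lower bound]** Let $x$ be a block of the output with $2^b\ge4p$. Given $F$ and $\Lambda$, project both onto this block, which can only decrease distances. Add $0$ to the codebook. Let $\Pi$ project onto the complement of the projected subspace within the block. Let $U$ be the point of $\Pi\Lambda$ nearest to $\Pi x$, and put $\delta=\|\Pi x-U\|$. Then $\delta\le\sqrt{\beta_b}$.

Isotropy gives $\mathbb E\|\Pi x\|^2\ge\beta_b/2$. Independence and symmetry of the groups show that $\sqrt{n_b/\beta_b}\,x$ satisfies the assumption of (F1). Therefore

$$
\mathbb E\delta^2\ge\frac{\beta_b}2-2C\sqrt{\frac{k\beta_b}{n_b}}\,\|U\|_2+\|U\|_2^2\ge\beta_b\Big(\frac12-\frac{C^2k}{n_b}\Big).
$$

So $\mathbb E\delta^2\ge\beta_b/4$ whenever $k\le cn_b$. The same bound holds for $k=1$: absorb the single center into $F$, take $U=0$, and use $p+1\le2^b/2$.

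Since $\mathbb E\delta\ge\mathbb E\delta^2/\sqrt{\beta_b}$, both values of $s$ satisfy $T_p(k)\ge\sqrt{\beta_b}/4$ for $k\le\max(1,cn_b)$. Thus

$$
\Phi_p^2\ge c\,\beta_b\min(1,n_b/p).
$$

Taking $2^b\asymp p$ gives $\Phi_p^2\ge cp^{-(r-\theta)}$ and $T_p(1)^2\ge cp^{-(r-1)}$. For $\theta>0$, taking $2^b\asymp p^{1/\theta}$ gives $\Phi_p^2\ge cp^{-(r-1)/\theta}$.

**[Upper bound]** Let $F$ span the blocks with $2^b\le p/2$, so that $\dim F\le p$. This gives $T_p(1)^2\le Cp^{-(r-1)}$.

The first $b_0$ blocks can be described exactly with $\sum_{b\le b_0}n_b(b+1)\le2b_0^22^{\theta b_0}$ bits. The remaining blocks have squared norm at most $C2^{-(r-1)b_0}$. For $\theta>0$ and $k\le p$, it follows that

$$
T_p(k)^2\le(\log p)^{O(1)}\min\big\{p^{-(r-1)},\ k^{-(r-1)/\theta}\big\}.
$$

After multiplication by $k/p$, this bound is monotone on each of $[1,p^\theta]$ and $[p^\theta,p]$. Its maximum is reached at $k=p^\theta$ or $k=p$, and equals $p^{-\alpha}(\log p)^{O(1)}$.

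For $\theta=0$, we have $T_p(k)^2\le p^{-r}$ once $k\ge C\log^2p$. Smaller values of $k$ contribute at most $Cp^{-r}\log^2p$.

**[Conclusion]** We have shown that $\Phi_p^2$ equals $p^{-\alpha}$ up to powers of $\log p$. When $b_{\max}\ge p$, these estimates hold at all indices within a polylogarithmic factor of $p$. Apply Theorem 3.3 with $L=\lceil r\log_2p\rceil$. The additive term $2^{-L}\le p^{-r}$ is negligible because $\alpha/2<r$. The same estimate therefore holds for $W_p^2$. ∎
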